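# The Dynamic Graphical Lasso Can Circle Forever When One State Is Unobserved

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dynamic Graphical Lasso (DGLASSO) of Chouzenoux and Elvira estimates a sparse transition matrix and a sparse noise precision matrix in a linear-Gaussian state-space model. Its convergence theorem asserts that bounded iterates converge to a critical point. We show that bounded iterates need not converge at all. We construct a sparse model with eleven states, one of which is never observed, and with periodic observation matrices. The data are drawn from this model, both inner problems are solved exactly, and the algorithm starts at or near the ground truth. Suppose that the two regularization weights keep a fixed ratio and grow faster than $\sqrt K$ but slower than the series length $K$. Then, with probability tending to one, the iterates wind forever around a closed curve of pairs with singular precision matrix. Entries of the estimated transition matrix oscillate by a factor larger than two. The loss approaches its limit at rate $\Theta(1/i)$, while the transition matrix travels a distance $\Theta(\log i)$ in $i$ iterations.

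## 1. Introduction

State-space models describe a time series through a hidden Markov state. In the linear-Gaussian case, their parameters are often learned by expectation-maximization (EM), following Shumway and Stoffer (1982). When the parameters are read as graphs, convergence of the likelihood is not enough: the matrices themselves should settle.

**Graphical inference in state-space models.** Chouzenoux and Elvira (2023) place $\ell_1$ penalties on the transition matrix $A$ and on the state noise precision $P$. Their algorithm, DGLASSO, alternates proximal EM updates of the two matrices. Their Theorem 2, derived from the framework of Hien, Phan and Gillis (2023), states that every bounded sequence of exact iterates converges to a critical point. The observation matrices are arbitrary and may vary with time.

**Convergence of iterates.** The classical theory of EM concerns cluster points (Wu, 1983), including those on the boundary of the parameter space (Chrétien and Hero, 2008). Convergence of the whole sequence is usually deduced from the Kurdyka–Łojasiewicz inequality, which holds for losses definable in an o-minimal structure (Attouch et al., 2013; Noll, preprint). Chen, Fan and So (2026) extend this approach to Bregman methods with separable kernels. They note that their scaled inequality can fail for the logarithmic barrier, in a scalar example.

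**Earlier counterexamples.** Boyles (1983) gave a sequence accumulating on a circle, but for generalized EM, whose M-step is not exact. Vaida (2005) gave an EM sequence cycling among finitely many points. Bolte and Pauwels (2022) and Li and Wei (2026) obtained nonconvergent mirror descent sequences from specially built kernels. We know of no earlier EM-type example that combines exact and unique M-steps, a definable loss, and nonconvergence of bounded iterates with high probability under a correctly specified model.

### 1.1 Summary of contributions

- We construct such an example for DGLASSO (Theorem 1). It disproves the convergence theorem above as stated, even if the limit is allowed to be singular or noncritical.
- The failure holds on an open set of data, for every initialization sufficiently close to the ground truth, and for all stepsizes. A single unobserved state and a periodic sensor schedule suffice.
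- We determine the exact orders of the loss decay and of the path length along these trajectories.

The construction uses the rotational indeterminacy of factor analysis (Anderson and Rubin, 1956). Supports are controlled by a dual certificate, in the manner of Ravikumar et al. (2011) and Chandrasekaran et al. (2012). Slow drift along symmetries of a loss is familiar in deep learning (Kunin et al., 2021), and rotation caused by deformation is familiar in mechanics (Shapere and Wilczek, 1989).

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_1$ for the sum of the absolute values of all entries, and $\mathbf 1$ for a vector of ones. Matrix entries are indexed by the names of the states. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the ratio $\alpha=\lambda_A/\lambda_P$.

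### 2.2 Considered model and algorithm

For $k=1,\dots,K$, let
$$x_k=Ax_{k-1}+q_k,\qquad y_k=H_kx_k+r_k,$$
where $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $q_k\sim\mathcal N(0,P^{-1})$ and $r_k\sim\mathcal N(0,R_k)$ are independent. Only $A$ and $P\succ0$ are unknown. With $\ell(A,P)=-\log p(y\mid A,P)$, the loss is
$$\mathcal L(A,P)=\ell(A,P)+\lambda_A\|A\|_1+\lambda_P\|P\|_1 .$$
Fisher's identity gives
$$\nabla_A\ell=-P\sum_{k=1}^K\mathbb E[q_kx_{k-1}^\top\mid y],\qquad \nabla_P\ell=\frac12\sum_{k=1}^K\big(\mathbb E[q_kq_k^\top\mid y]-P^{-1}\big).\tag{1}$$

Let $\Phi=K^{-1}\sum_k\mathbb E[x_{k-1}x_{k-1}^\top\mid y]$, computed at the current pair. Let $\mathcal D(P',P)=\operatorname{tr}(P^{-1}P'-I)-\log\det(P^{-1}P')$. Expanding the EM surrogate around its tangent point puts one exact DGLASSO iteration in the form
$$A^+=\arg\min_{A'}\ \langle\nabla_A\ell(A,P),A'-A\rangle+\tfrac K2\operatorname{tr}\big(P(A'-A)\Phi(A'-A)^\top\big)+\lambda_A\|A'\|_1+\tfrac{|A'-A|^2}{2\theta_A},\tag{2}$$
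$$P^+=\arg\min_{P'\succ0}\ \langle\nabla_P\ell(A^+,P),P'-P\rangle+\tfrac K2\mathcal D(P',P)+\lambda_P\|P'\|_1+\tfrac{|P'-P|^2}{2\theta_P}.\tag{3}$$
In each line, the first two terms majorize the increment of $\ell$, by the EM inequality. We allow $\theta_A,\theta_P\in(0,\infty]$. Smoothed covariances are positive definite, so both problems are strictly convex and coercive. Their solutions are unique and continuous in $(A,P)$.

### 2.3 Problem statement

Since $R_k\succ0$, the function $\ell$ is bounded below. The loss decreases along the iterations, so positive weights $\lambda_A,\lambda_P$ keep the iterates $(A^{(i)},P^{(i)})$ bounded. The hypothesis of the convergence theorem therefore always holds. We ask whether the iterates must have a limit.

## 3. Proposed counterexample

### 3.1 The model

The state is $x=(\zeta,o)\in\mathbb R^{11}$, with $\zeta=(h,g_1,g_2,g_3,f_1,f_2)$ and $o=(o_1,\dots,o_5)$. Put
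$$e=(f_1+f_2)/2,\qquad v=(f_1-f_2)/2 .$$
We take $K=6n$, $\mu_0=0$, $\Sigma_0=I_{11}$, $R_k=I_5$, and
$$H_kx=\begin{cases}(g_1,g_2,g_3,v,0)&k\equiv1\pmod 6,\\ (e,0,0,0,0)&k\equiv4\pmod 6,\\ o&k\equiv5\pmod 6,\\ 0&\text{otherwise.}\end{cases}$$
The common kernel of the $H_k$ is the $h$-axis.

A pair is *layered* if
$$A=\begin{pmatrix}0&0\\ W&0\end{pmatrix},\qquad P=\begin{pmatrix}B&0\\0&D\end{pmatrix}$$
in the blocks $(\zeta,o)$. We identify it with the triple $\omega=(W,B,D)$. Changing the unit of $h$ gives the triple
$$\omega^\varepsilon=(WT_\varepsilon,\ T_\varepsilon BT_\varepsilon,\ D),\qquad T_\varepsilon=\operatorname{diag}(\varepsilon,1,1,1,1,1).$$

Fix $\alpha>0$ and set $s=1/(5+5\alpha)$. Let $\Lambda^*(\varphi)$ be the $5\times2$ matrix whose $j$-th row is $s\big(\cos(\frac{2\pi j}5-\varphi),\sin(\frac{2\pi j}5-\varphi)\big)$. Denoting its columns by $\Lambda_1^*,\Lambda_2^*$ and $\varphi$-derivatives by dots, we have
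$$\mathbf 1^\top\Lambda^*=0,\qquad \Lambda^{*\top}\Lambda^*=\tfrac52s^2I,\qquad \dot\Lambda^*_1=\Lambda^*_2,\qquad\dot\Lambda^*_2=-\Lambda^*_1.\tag{4}$$
The *nominal circle* consists of the triples $\omega_*(\varphi)$ defined by $D=s^{-2}I$ and
$$\zeta^\top B\zeta=h^2+\sum_{j=1}^3(g_j-h)^2+\Big(\frac v2-h\Big)^2+e^2,\qquad W\zeta=se\mathbf 1+\Lambda_1^*h+\Lambda_2^*\Big(\frac v2-h\Big).\tag{5}$$
On this circle,
$$W(o_j,f_1)=\tfrac s2+\tfrac s4\sin\big(\tfrac{2\pi j}5-\varphi\big),\qquad W(o_j,f_2)=s-W(o_j,f_1),\qquad W(\cdot,h)=\Lambda^*_1-\Lambda^*_2.\tag{6}$$
The ground truth $(A^*,P^*)$ is the layered pair $\omega_*(0)^{\varepsilon_*}$, where $\varepsilon_*>0$ is a small constant. Thus $A^*$ is nilpotent and has 15 nonzero entries.

### 3.2 Main result

**Theorem 1.** *For every $\alpha>0$ there exist $\varepsilon_*,c_0,C_0>0$ with the following property. Let $K\ge36$ be a multiple of $6$, and let*
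$$0<\lambda_P\le c_0K,\qquad\lambda_A=\alpha\lambda_P,\qquad\theta_A,\theta_P\in(0,\infty].$$
*There is a nonempty open set $\mathcal Y$ of observation sequences whose probability under $(A^*,P^*)$ is at least $1-C_0\exp(-c_0\lambda_P^2/K)$. For each $y\in\mathcal Y$, there is a neighborhood of $(A^*,P^*)$ such that exact DGLASSO, started anywhere in it, behaves as follows.*

*(i) The iterates are bounded. Their cluster points form a closed curve on which $P$ is singular.*

*(ii) For $j=1,\dots,5$, the entry $A^{(i)}(o_j,h)$ changes sign infinitely often, and*
$$\liminf_i A^{(i)}(o_j,f_1)<0.3\,s,\qquad\limsup_i A^{(i)}(o_j,f_1)>0.7\,s.$$

*(iii) With constants that may depend on the run,*
$$\mathcal L(A^{(i)},P^{(i)})-\lim_l\mathcal L(A^{(l)},P^{(l)})=\Theta(1/i),\qquad\sum_{l<i}|A^{(l+1)}-A^{(l)}|=\Theta(\log i).$$

The probability tends to one when $\sqrt K\ll\lambda_P\ll K$. For fixed weights and all large $K$ divisible by 6, it is positive, because $y$ has a positive density.

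The mechanism can be described informally. The outputs $o$ load on two latent factors, and the likelihood is unchanged when their loadings are rotated. The penalty on $P$ keeps inflating the variance of $h$. Since $h$ and $v$ are correlated, this inflation deforms the loadings by a nonsymmetric matrix. The likelihood removes the symmetric part of the deformation and leaves a rotation. The variance of $h$ grows without bound, so the rotations add up to an infinite angle.

### 3.3 Reduction to layered pairs

Given a triple, let $\zeta\sim\mathcal N(0,B^{-1})$ and $o\mid\zeta\sim\mathcal N(W\zeta,D^{-1})$. Let $\Gamma=(\Gamma_1,\Gamma_2)$ collect the covariances of $(g,v)$ and of $(e,o)$. The data contain $n$ noisy readings of each of these two vectors, where $e$ at time $k$ is paired with $o$ at time $k+1$. Let $\widehat S=(\widehat S_1,\widehat S_2)$ be their empirical second moment matrices.

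**Lemma 1.** *At a layered pair, $\ell=n\psi(\Gamma)+\text{const}$, where*
$$\psi(\Gamma)=\frac12\sum_{j=1}^2\Big(\log\det(\Gamma_j+I)+\operatorname{tr}\big(\widehat S_j(\Gamma_j+I)^{-1}\big)\Big),$$
*and*
$$K\Phi_{\zeta\zeta}=I+(K-1)B^{-1}+2\nabla_B\ell\succeq\tfrac K2B^{-1}.\tag{7}$$
*One iteration maps a whole neighborhood of any layered pair into the layered pairs.*

**Proof.** Split the trajectory into groups $G_k=(\zeta_k,o_{k+1})$, where the subscripts denote time, with $G_{-1}=o_0$ and $G_K=\zeta_K$. The groups are independent, also conditionally on $y$. Only the groups with $k\equiv1\pmod3$ are observed, which gives the formula for $\ell$.

The identity in (7) follows from (1), since $G_0$ and $G_K$ are unobserved. The inequality holds because $4n-1\ge K/2$ of the groups $G_1,\dots,G_{K-1}$ are unobserved.

Of two groups whose indices differ by 1 or 2, at least one is unobserved and has conditional mean zero. Their conditional cross moments therefore vanish. Hence $\Phi$ is block diagonal, and the gradients (1) vanish outside the blocks $W,B,D$. The same is then true of the gradients of the smooth parts of (2) and (3) at layered arguments. So the minimizers over layered arguments solve the full problems.

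For a nearby starting pair, those gradient entries at the solutions remain smaller in absolute value than $\lambda_A$ and $\lambda_P$, respectively, by continuity. The optimality conditions force the corresponding entries of $A^+$ and $P^+$ to vanish. ∎

Call a triple *normalized* if $B(h,h)=5$, as on the nominal circle. Every layered pair is uniquely of the form $\omega^\varepsilon$ with $\omega$ normalized and $\varepsilon>0$. Let $u=W(\cdot,h)$, and let $p$ be the column $B(\cdot,h)$ without its diagonal entry. Define
$$N_1(\omega)=\alpha\|u\|_1+2\|p\|_1 .$$
Let $N_0(\omega)$ be the part of $\alpha\|W\|_1+\|B\|_1+\|D\|_1$ that comes from entries not involving $h$. The function $F=\ell+\lambda_PN_0$ is invariant under $\omega\mapsto\omega^\varepsilon$, and for every triple
$$\mathcal L(\omega^\varepsilon)=F(\omega)+\lambda_P\big(\varepsilon N_1(\omega)+\varepsilon^2B(h,h)\big).\tag{8}$$
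On the nominal circle, $\|p\|_1=7/2$, so $N_1\ge7$.

### 3.4 A circle of local minimizers

Let $z$ collect the entries $W(o_j,g_l)$, the entries $B(g_j,f_l)$, and the off-diagonal entries of $B_{gg}$ and $D$. Let $\|z\|$ be their contribution to $N_0$. A triple is *sparse* if $z=0$. Sparse normalized triples are smoothly parametrized by the equations
$$g_j=a_j\xi_1+d_j^{-1/2}\nu_j,\quad v=\rho\xi_1+\sigma\xi_2,\quad e=m^\top\xi+w^{-1/2}\nu_0,\quad o=be+\Lambda\xi+D^{-1/2}\nu'.$$
Here $\xi\in\mathbb R^2$, $\nu\in\mathbb R^3$, $\nu_0\in\mathbb R$ and $\nu'\in\mathbb R^5$ are independent standard Gaussians. Moreover, $\xi_1$ is a positive multiple of $h$, $\sigma>0$, and $D$ is diagonal. The nominal circle corresponds to
$$a=d=\mathbf 1,\quad\rho=\sigma=2,\quad m=0,\quad w=1,\quad b=s\mathbf 1,\quad\Lambda=\Lambda^*(\varphi),\quad D=s^{-2}I.$$

We now isolate the parameters that the likelihood sees. Put
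$$V=w^{-1}+|m|^2,\qquad\tilde b=b+\Lambda m/V,\qquad\tilde\Lambda=\Lambda(I-mm^\top/V)^{1/2}.$$
Then $e$ has variance $V$, and $o\mid e\sim\mathcal N(\tilde be,\tilde\Lambda\tilde\Lambda^\top+D^{-1})$.

Let $U_\varphi$ be the rotation with $\Lambda^*(\varphi)=\Lambda^*(0)U_\varphi$. Near the nominal circle, define $\varphi$ by requiring the last row of $\tilde\Lambda U_\varphi^\top$ to be a positive multiple of $(1,0)$. Omitting that zero entry, set
$$t=(a,d,\rho,\sigma,V,\tilde b,\tilde\Lambda U_\varphi^\top,D)\in\mathbb R^{28},\qquad\bar m=U_\varphi m.$$
For a triple that is not sparse, compute $(\varphi,t,\bar m)$ after setting $z$ to zero. Then $(\varphi,t,\bar m,z)$ are smooth coordinates on the normalized triples near the nominal circle, which becomes $\{t=t^*,\ \bar m=0,\ z=0\}$. When $z=0$, the pair $\Gamma$ depends on $t$ alone. We write it as $\Gamma(t)$ and put $S^*=\Gamma(t^*)+I$, blockwise.

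Near the nominal circle, all entries of $B_{ff}$ and $W_{of}$ are positive. They sum to $w$ and $\mathbf 1^\top b$, respectively. Hence
$$N_0=N_{\rm s}(t,\bar m)+\|z\|,\qquad N_{\rm s}=\mathbf 1^\top d+w+\operatorname{tr}D+\alpha\mathbf 1^\top b.$$
The function $N_{\rm s}$ is smooth and does not depend on $\varphi$. Since $\mathbf 1^\top\Lambda^*=0$,
$$N_{\rm s}(t^*,\bar m)=\text{const}+(1-|\bar m|^2)^{-1}.\tag{9}$$

**Lemma 2.** *There exist $r,\kappa,\delta_0>0$, depending only on $\alpha$, with the following property. Suppose that*
$$\delta:=\lambda_P/n\le\delta_0,\qquad|\widehat S-S^*|<\kappa\delta.\tag{10}$$
*Then there is a point $(\hat t,\hat m)=(t^*,0)+O(\delta)$ for which the statements below hold. Write $\eta=(t-\hat t,\bar m-\hat m,z)$, let $\hat\omega(\varphi)$ be the curve $\eta=0$, and let $\hat F$ be the value of $F$ on it.*

*(a) If $|\eta|\le r$, then $F-\hat F\ge c\lambda_P|\eta|^2$.*

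*(b) If $|\eta|\le r$, then $0\in\nabla\ell+\lambda_P\partial N_0$ if and only if $\eta=0$.*

*(c) For every direction $z$ and every $\varphi$, $|d\ell(\hat\omega(\varphi))[z]|\le(1-c)\lambda_P\|z\|$.*

**Proof.** See Appendix A. ∎

In particular, $\hat\omega$ is within $O(\delta)$ of $\omega_*$ in the $C^1$ norm.

## 4. Convergence analysis

We assume (10) throughout and decrease $\delta_0$ when needed. We also take $r$ small enough that $N_1\ge6$ whenever $|\eta|\le r$.

Steps are measured in the current unit of $h$. If the current iterate is $\omega^\varepsilon$ with $\omega$ normalized, we write the next one as $(\omega+\Delta)^\varepsilon$. Its normalized triple $\omega_+$ and its scale $\varepsilon_+$ satisfy
$$\varepsilon_+/\varepsilon=\big(1+\Delta_B(h,h)/5\big)^{1/2},\qquad\omega+\Delta=(\omega_+)^{\varepsilon_+/\varepsilon}.\tag{11}$$
A direction $X=(X_W,X_B,X_D)$ has a transition part $X_W$ and a precision part $X_P=\operatorname{diag}(X_B,X_D)$. From now on, $W,B,D$ and $P=\operatorname{diag}(B,D)$ refer to normalized triples.

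### 4.1 Descent property

**Lemma 3.** *There is $\kappa_1>0$, depending only on $\alpha$, such that the set*
$$\mathcal T=\{\omega^\varepsilon:\ |\eta|<r,\ \mathcal L(\omega^\varepsilon)<\hat F+\kappa_1\lambda_P\}$$
*is invariant under DGLASSO. Each iteration in $\mathcal T$ lowers the loss by at least $cK|\Delta|^2$. If $\varepsilon_*$ is small enough, depending only on $\alpha$, then $(A^*,P^*)\in\mathcal T$.*

**Proof.** By (8) and Lemma 2(a), points of $\mathcal T$ satisfy $|\eta|^2+\varepsilon\le C\kappa_1$. Also, $\nabla\psi$ vanishes when $\Gamma+I=\widehat S$. Therefore, at any triple within a small distance $\varrho$ of the nominal circle,
$$|\nabla\ell|\le CK(\varrho+\delta).\tag{12}$$

In the variable $\Delta_W$, the matrix $\Phi_{\zeta\zeta}$ in (2) becomes $T_\varepsilon\Phi_{\zeta\zeta}T_\varepsilon\succeq\frac12B^{-1}$, by (7). Comparing the minimizer with $\Delta_W=0$ gives
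$$cK|\Delta_W|^2\le(|\nabla\ell|+C\lambda_P)|\Delta_W|.$$
Hence $|\Delta_W|\le C(|\eta|+\delta)$.

The divergence $\mathcal D$ is invariant under congruence, and $\mathcal D(P+\Delta_P,P)\ge c\min(|\Delta_P|,|\Delta_P|^2)$. The same comparison in (3), using (12) at the intermediate triple, gives $|\Delta_P|\le C(|\eta|+\delta)$ when $\kappa_1$ and $\delta_0$ are small.

By (11), the next iterate has $|\eta_+|\le C(\sqrt{\kappa_1}+\delta)<r$. Both subproblems are $cK$-strongly convex between the starting point and the minimizer. Majorization then gives the stated decrease, and with it the invariance of $\mathcal T$.

Finally, $\omega_*(0)$ is sparse and has $|\eta|=O(\delta)$. On sparse triples, $F/n$ has bounded second derivatives and is stationary at $\eta=0$. Thus
$$\mathcal L(A^*,P^*)-\hat F\le Cn\delta^2+C\lambda_P\varepsilon_*=C\lambda_P(\delta+\varepsilon_*),$$
which is below $\kappa_1\lambda_P$ for small $\delta_0$ and $\varepsilon_*$. ∎

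### 4.2 Approach to the circle

Fix a run $\omega_i^{\varepsilon_i}$ in $\mathcal T$, with steps $\Delta_i$ and losses $\mathcal L_i$. In this subsection, constants may depend on the run and on all parameters. Lemma 3 gives $\Delta_i\to0$.

The optimality conditions of (2) and (3) provide subgradients $n_i\in\partial N_0(\omega_i+\Delta_i)$ and $n_i'\in\partial N_1(\omega_i+\Delta_i)$. Expanding the smooth terms and using (7), we obtain, for every direction $X$,
$$d\ell(\omega_i)[X]+\lambda_P\big(n_i[X]+\varepsilon_in_i'[X]+\varepsilon_i^2X_B(h,h)\big)+\mathcal B_{\omega_i}(\Delta_i,X)=O\big(|\Delta_i|^2+\varepsilon_i^2|\Delta_i|\big)|X|.\tag{13}$$
The bilinear form $\mathcal B_\omega$ is smooth in $\omega$ and is given by
$$\mathcal B_\omega(\Delta,X)=\operatorname{tr}(D\Delta_W\Psi X_W^\top)+\tfrac K2\operatorname{tr}(P^{-1}\Delta_PP^{-1}X_P)+d^2\ell(\omega)[\Delta_W,X_P]+\langle\Delta,X\rangle_\theta,\tag{14}$$
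where $\Psi=T_0+(K-1)B^{-1}+2\nabla_B\ell(\omega)$. The third term appears because (3) uses the updated transition matrix. The last term is the Frobenius product over the entries not involving $h$, weighted by $1/\theta_A$ on $W$ and by $1/\theta_P$ on $P$.

Let $E=I-T_0$. The generator of the rescaling of $h$ is
$$\mathsf s(\omega)=(WE,\ EB+BE,\ 0).$$
It has the same $u$ and $p$ as $\omega$. Since $N_1$ is a seminorm,
$$|n_i'[X]|\le N_1(X),\qquad n_i'[\mathsf s(\omega)]=N_1(\omega)+O(|\omega_i+\Delta_i-\omega|).\tag{15}$$

**Lemma 4.** *For all large $i$, the triple $\omega_i$ is sparse. Moreover, $|\eta_i|=O(1/i)$, and each of $\varepsilon_i$, $|\Delta_i|$ and $\mathcal L_i-\hat F$ is $\Theta(1/i)$.*

**Proof.** Take $X=\mathsf s(\omega_i)$ in (13). Both $d\ell$ and $n_i$ vanish on this direction, and $X_B(h,h)>0$. By (15), $n_i'[X]\ge5$ for large $i$. Hence
$$\varepsilon_i\le C|\Delta_i|\to0.\tag{16}$$
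Passing to the limit in (13), every cluster point of $(\omega_i)$ satisfies $0\in\nabla\ell+\lambda_P\partial N_0$. Lemma 2(b) gives $\eta_i\to0$.

Next, apply (13) to directions $z$. By Lemma 2(c), we have $|n_i[z]|<\|z\|$ for all $z\neq0$ and all large $i$. This forces $\omega_i+\Delta_i$, and hence $\omega_{i+1}$, to be sparse.

On the linear space of sparse triples, $N_0$ is linear near $\hat\omega$, so $F$ is smooth there. For sparse $X$ and large $i$,
$$d\ell(\omega_i)[X]+\lambda_Pn_i[X]=dF(\omega_i)[X].\tag{17}$$
By (13) and (16), this differential is $O(|\Delta_i|)$. By Lemma 2(a), the Hessian of $F$ in $(t,\bar m)$ is positive definite at $(\hat t,\hat m)$. The gap $F_i=F(\omega_i)-\hat F\ge0$ therefore satisfies $F_i\le C|\Delta_i|^2$.

Apply (8) to $\omega_i$ and to $\omega_i+\Delta_i$, both at scale $\varepsilon_i$. This gives $\mathcal L_i-\mathcal L_{i+1}=F_i-F_{i+1}+O(\varepsilon_i|\Delta_i|)$. Lemma 3 and Young's inequality yield
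$$c|\Delta_i|^2\le F_i-F_{i+1}+C\varepsilon_i^2.\tag{18}$$
It follows that $F_{i+1}\le(1-c)F_i+C\varepsilon_i^2$. Since $\varepsilon_{i+1}/\varepsilon_i\to1$, the ratio $F_i/\varepsilon_i^2$ is bounded. Lemma 2(a) and (18) now give $|\eta_i|+|\Delta_i|\le C\varepsilon_i$.

By (8) and (16), the quantities $\varepsilon_i$, $|\Delta_i|$ and $\mathcal L_i-\hat F$ have the same order. Hence $\mathcal L_i-\mathcal L_{i+1}\ge c(\mathcal L_i-\hat F)^2$, which implies $\mathcal L_i-\hat F=O(1/i)$. Conversely, (11) gives $|\varepsilon_{i+1}^{-1}-\varepsilon_i^{-1}|\le C|\Delta_i|/\varepsilon_i\le C$, so $\varepsilon_i\ge c/i$. ∎

### 4.3 Endless rotation

The key is a direction that increases the loss but has negative pairing with $\mathsf s$ under $\mathcal B$. Define
$$X(\varphi)=\dot{\hat\omega}(\varphi)+\tfrac15\,\mathsf s(\hat\omega(\varphi)).$$

**Lemma 5.** *If $\delta_0$ is small enough, depending only on $\alpha$, then at every $\varphi$,*
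$$\tfrac15N_1(\hat\omega)-N_1(\dot{\hat\omega})\ge\tfrac15,\qquad\mathcal B_{\hat\omega}\big(\mathsf s(\hat\omega),X\big)\le-\tfrac K5.$$

**Proof.** Constants in this proof depend only on $\alpha$. On the nominal circle, $B$ and $D$ are constant and $\dot u=\Lambda_1^*+\Lambda_2^*$. By (4), $\|\dot u\|_1\le\sqrt5\,|\dot u|=5s$. The first expression is therefore at least $\frac75-5\alpha s-O(\delta)\ge\frac25-O(\delta)$.

For the second inequality, we evaluate the four terms of (14) with $\Delta=\mathsf s$. In the first two, replacing $\hat\omega$ by $\omega_*$ and dropping $\nabla_B\ell$ costs $O(K\delta)$, by (12).

*First term.* Let $\mathbf e_h$ be the basis vector of $h$, so that $\mathsf s_W=u\mathbf e_h^\top$. On the nominal circle, $B^{-1}(h,h)=1$ and $WB^{-1}\mathbf e_h=\operatorname{Cov}(o,h)=\Lambda_1^*$. Differentiating gives $\dot WB^{-1}\mathbf e_h=\Lambda_2^*$. Since $T_0\mathbf e_h=0$, the term equals
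$$(K-1)\big(u^\top D\Lambda_2^*+\tfrac15u^\top Du\big)=(K-1)\big(-\tfrac52+1\big).$$

*Second term.* On the nominal circle $X_P=\mathsf s_P/5$, so the term equals
$$\tfrac K{10}\operatorname{tr}\big((B^{-1}EB+E)^2\big)=\tfrac K5\big(1+B(h,h)B^{-1}(h,h)\big)=\tfrac65K.$$

*Third term.* On $\hat\omega$ we have $\nabla\psi=O(\delta)$ and $X_P=\mathsf s_P/5+O(\delta)$. Scale invariance gives $d\Gamma[\mathsf s_P]=-d\Gamma[\mathsf s_W]$. The term is therefore
$$-\tfrac n5\,d^2\psi\big[d\Gamma[\mathsf s_W],d\Gamma[\mathsf s_W]\big]+O(K\delta)\le CK\delta,$$
because $\psi$ is convex near $\Gamma(t^*)$.

*Fourth term.* It is zero, since every nonzero entry of $\mathsf s$ involves $h$.

The sum is at most $-\frac3{10}K+\frac32+CK\delta$. This is below $-K/5$ for $K\ge36$ and small $\delta$. ∎

Constants may again depend on the run. Lift the angles $\varphi_i$ of $\omega_i$ to $\mathbb R$ so that $\varphi_{i+1}-\varphi_i=O(1/i)$.

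**Lemma 6.** *We have $|\varphi_i|=\Theta(\log i)$.*

**Proof.** The upper bound is immediate. For the lower bound, we test (13) against $X_i=X(\varphi_i)$.

On sparse triples, the gradient of $F$ vanishes along the surface $\{\hat\omega(\varphi)^\varepsilon\}$. The vector $X_i$ is tangent to this surface at $\hat\omega(\varphi_i)$, so it lies in the kernel of the Hessian there. Hence
$$dF(\omega_i)[X_i]=O(|\eta_i|^2)=O(i^{-2}).$$
By (15) and Lemma 5, $n_i'[X_i]\ge0$ for large $i$. Combining (13), (17) and Lemma 4, we get
$$\mathcal B_{\hat\omega(\varphi_i)}(\Delta_i,X_i)\le Ci^{-2}.\tag{19}$$
By (11),
$$\Delta_i=\omega_{i+1}-\omega_i+\log(\varepsilon_{i+1}/\varepsilon_i)\,\mathsf s(\hat\omega(\varphi_i))+O(i^{-2}).$$

Define the linear forms
$$\Omega_\varphi[Y]=\frac{\mathcal B_{\hat\omega(\varphi)}(Y,X(\varphi))}{-\mathcal B_{\hat\omega(\varphi)}\big(\mathsf s(\hat\omega(\varphi)),X(\varphi)\big)}.$$
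The denominator is positive by Lemma 5, so $\Omega_\varphi$ is smooth and periodic in $\varphi$. Inequality (19) becomes
$$\Omega_{\varphi_i}[\omega_{i+1}-\omega_i]\le\log(\varepsilon_{i+1}/\varepsilon_i)+Ci^{-2}.\tag{20}$$

Write $\omega_i=\hat\omega(\varphi_i)+\gamma_i$, where $\gamma_i=O(1/i)$. The left side of (20) equals
$$\int_{\varphi_i}^{\varphi_{i+1}}\Omega_\varphi[\dot{\hat\omega}(\varphi)]\,d\varphi+\Omega_{\varphi_{i+1}}[\gamma_{i+1}]-\Omega_{\varphi_i}[\gamma_i]+O(i^{-2}).$$
Summing (20) therefore gives
$$\int_0^{\varphi_i}\Omega_\varphi[\dot{\hat\omega}(\varphi)]\,d\varphi\le\log\varepsilon_i+C\le-\log i+C.$$
The integrand is bounded, so $|\varphi_i|\ge c\log i-C$. ∎

**Proof of Theorem 1.** Take $c_0\le\delta_0/6$ and $\mathcal Y=\{y:|\widehat S-S^*|<\kappa\delta\}$. This set is open, and it is nonempty because $n\ge6$. Under the true model, each entry of $\widehat S$ is an average of $n$ independent subexponential variables, and $\mathbb E\widehat S=S^*$. Bernstein's inequality bounds the probability of the complement of $\mathcal Y$ by $C\exp(-cn\delta^2)$, where $n\delta^2=6\lambda_P^2/K$.

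Let $y\in\mathcal Y$. The set $\mathcal T$ is open among layered pairs, and by Lemma 3 it contains the first iterate from $(A^*,P^*)$. By Lemma 1 and continuity, it contains the first iterate from every nearby pair, layered or not. Lemmas 4 and 6 apply to all these runs.

Thus $\varepsilon_i\to0$ and $\eta_i\to0$, while $\varphi_i$ tends to $+\infty$ or $-\infty$ with vanishing increments. The cluster points are exactly the pairs $\hat\omega(\varphi)^0$, in which the $h$-row of the precision matrix is zero. This proves (i). Statement (ii) follows from (6), since $\hat\omega=\omega_*+O(\delta)$.

Lemma 4 gives the loss estimate in (iii) and the upper bound on the path length. By (ii), every sufficiently late turn adds at least $0.4s$ to that length. Lemma 6 then gives the lower bound. ∎

### 4.4 Discussion

**Where the convergence proof breaks.** Hien, Phan and Gillis (2023) assume that the block domains are closed. They also require a Lipschitz-type bound on the surrogate gradients over bounded sets. In DGLASSO the domain $\{P\succ0\}$ is open, and the surrogate coefficients can blow up on bounded sets: here $\Phi(h,h)$ has order $\varepsilon_i^{-2}$. Theorem 1 does not contradict a version of the convergence theorem in which $(P^{(i)})^{-1}$ is also assumed bounded.

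**Effect on state estimation.** The failure reaches the smoother. For $k\equiv4\pmod6$, the smoothed mean of $v$ is $\operatorname{Cov}(v,(e,o))(\Gamma_2+I)^{-1}$ applied to the corresponding reading of $(e,o)$. Along the iterations, $\Gamma_2$ converges, whereas $\operatorname{Cov}(v,o)=2(\Lambda_1^*+\Lambda_2^*)+O(\delta)$ keeps rotating. The readings span $\mathbb R^6$, so at least one of these smoothed means has no limit.

**Scope.** Infinite stepsizes give the penalized multicycle ECM algorithm (Meng and Rubin, 1993). The proximal terms thus neither cause nor prevent the rotation. Because the steps tend to zero, a stopping rule based on relative change still terminates. The example relies on an unobserved state and on time-varying sensors, and it does not apply to the experiments of Chouzenoux and Elvira (2023), where $H_k=I$. We have not computed numerical values for $\varepsilon_*$ and $c_0$.

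## 5. Conclusion

For general observation matrices, bounded DGLASSO iterates need not converge. A sparse and correctly specified model, a long time series, exact inner solves and initialization at the ground truth do not restore convergence, even together. Whether the same robust failure occurs with a constant observation matrix is left open here.

## Appendix A. Proof of Lemma 2

**Step 1: $t\mapsto\Gamma(t)$ is an immersion at $t^*$.** Suppose that a variation of $t$ leaves $\Gamma$ unchanged to first order. The off-diagonal entries of $\Gamma_1$ are the pairwise products of the four nonzero numbers $a_1,a_2,a_3,\rho$. Their relative variations therefore sum to zero in pairs, so they all vanish. The diagonal then fixes $d$ and $\sigma$.

The matrix $\Gamma_2$ determines $V$, $\tilde b$ and $\tilde\Lambda\tilde\Lambda^\top+D^{-1}$. Introduce the orthogonal projectors
$$\Pi_0=\tfrac15\mathbf 1\mathbf 1^\top,\qquad\Pi_k(j,l)=\tfrac25\cos\tfrac{2\pi k(j-l)}5\quad(k=1,2).$$
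They sum to $I$, and $\Pi_1$ projects onto the range of $\Lambda^*$.

Let $\operatorname{diag}(\beta)$ be the variation of $D^{-1}$. Then $(I-\Pi_1)\operatorname{diag}(\beta)(I-\Pi_1)=0$. Taking diagonals shows that the entrywise square of $I-\Pi_1$ annihilates $\beta$. That matrix has diagonal entries $9/25$ and off-diagonal row sums $6/25$, so $\beta=0$. The variation of $\tilde\Lambda\tilde\Lambda^\top$ thus vanishes, and that of $\tilde\Lambda$ is an infinitesimal rotation. The normalization of its last row forces this rotation to be zero.

**Step 2: construction of $(\hat t,\hat m)$.** At $\widehat S=S^*$ and $\Gamma=\Gamma(t^*)$, the gradient of $\psi$ is zero. Its Hessian there is the positive definite operator $Y\mapsto\frac12S^{*-1}YS^{*-1}$, acting blockwise. Consider the equations
$$\partial_t\big(\psi(\Gamma(t))+\delta N_{\rm s}(t,\bar m)\big)=0,\qquad\partial_{\bar m}N_{\rm s}(t,\bar m)=0.\tag{21}$$
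At $(\delta,\widehat S)=(0,S^*)$, the point $(t^*,0)$ solves them. The Jacobian is block triangular, and it is invertible by Step 1 and (9). The implicit function theorem gives a solution $(\hat t,\hat m)$ that is smooth in $(\delta,\widehat S)$.

Put $\hat M=\nabla\psi(\Gamma(\hat t))$. Under (10), we have $(\hat t,\hat m)=(t^*,0)+O(\delta)$ and
$$\hat M/\delta=M+O(\delta+\kappa),\tag{22}$$
where $M$ is the $\delta$-derivative of $\hat M$ at $(0,S^*)$. At $(t^*,0)$, this derivative satisfies
$$\langle M,\partial_t\Gamma\rangle+\partial_tN_{\rm s}=0,\qquad S^*MS^*\in\operatorname{range}\partial_t\Gamma.\tag{23}$$
These conditions determine $M$, because the difference $M'$ of two solutions satisfies $\langle M',S^*M'S^*\rangle=0$.

**Step 3: computation of $M$.** Put $\tilde o=o/s-e\mathbf 1$. We claim that $\langle M,\Gamma\rangle=\mathbb E\chi$, where
$$\chi=g^\top Yg+e^2-\alpha s\,e\,\mathbf 1^\top\tilde o+s^{-2}\tilde o^\top Z\tilde o,\qquad Y=\tfrac12(3I-\mathbf 1\mathbf 1^\top),\quad Z=\beta_0\Pi_0+\beta_2\Pi_2.$$
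With $\tau=1+s^{-2}\ge26$, the coefficients are defined by
$$\beta_0+2\beta_2=5,\qquad\beta_2\tau^2=\beta_0(\tau+5)^2+5s^2\big(1+\alpha s(\tau+5)\big).\tag{24}$$
The last term is at most $1+11s^2<\frac52\tau^2$, so $\beta_0,\beta_2>0$. Consequently, $Y$ and $Z$ have unit diagonals and off-diagonal entries of modulus less than one. Also, $Y\mathbf 1=0$ and $Z\Lambda^*=0$.

At a sparse triple with $m=0$, and with $b_0=b-s\mathbf 1$,
$$\mathbb E\chi=a^\top Ya+\sum_j\frac1{d_j}+\frac{1-\alpha\mathbf 1^\top b_0}w+s^{-4}\Big(\frac{b_0^\top Zb_0}w+\operatorname{tr}(\Lambda^\top Z\Lambda)+\operatorname{tr}D^{-1}\Big).$$
Differentiation shows that $\mathbb E\chi+N_{\rm s}$ is stationary at $t^*$. This is the first condition in (23).

For the second condition, note that the first block of $S^*MS^*$ is invariant under permutations of the $g_j$. Such symmetric matrices form a space of dimension four. By Step 1, it is spanned by the images of the four invariant variations of $(a,d,\rho,\sigma)$.

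For the second block, use the coordinates $(e,\tilde o)$. In them,
$$S_2^*=\begin{pmatrix}2&-\mathbf 1^\top\\-\mathbf 1&\tau I+5\Pi_0+\frac52\Pi_1\end{pmatrix}.$$
Varying $V$, $\tilde b$, $D$ and the size of $\tilde\Lambda$ produces every symmetric matrix whose $\tilde o$-block lies in $\operatorname{span}(I,\Pi_1)$. The $\tilde o$-block of $S_2^*M_2S_2^*$ is a combination of $\Pi_0,\Pi_1,\Pi_2$. Its coefficients on $\Pi_0$ and $\Pi_2$ are
$$5+5\alpha s(\tau+5)+s^{-2}\beta_0(\tau+5)^2\qquad\text{and}\qquad s^{-2}\beta_2\tau^2.$$
They are equal by (24), which proves the claim.

**Step 4: proof of (c).** On the nominal circle,
$$\chi=\nu^\top Y\nu+\nu_0^2-\alpha s\,\nu_0\mathbf 1^\top\nu'+s^{-2}\nu'^\top Z\nu'.$$
The derivative of $\mathbb E\chi$ in a direction $z=(z_W,z_B,z_D)$ is the covariance of $\chi$ with the score. Up to a constant, the score is
$$-\tfrac12\zeta^\top z_B\zeta-\tfrac12s^2\nu'^\top z_D\nu'+s^{-1}\nu'^\top z_W\zeta.$$
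As quadratic forms in $(\xi,\nu,\nu_0,\nu')$, the score and $\chi$ share only monomials of the types $\nu_j\nu_l$ and $\nu_j'\nu_l'$, with $j,l\ge1$. Hence
$$\langle M,d\Gamma[z]\rangle=-\langle Y,(z_B)_{gg}\rangle-\langle Z,z_D\rangle.$$
Its modulus is at most $(1-c)\|z\|$. On $\hat\omega$ we have $d\ell[z]=\lambda_P\langle\hat M/\delta,d\Gamma[z]\rangle$. So (22) gives (c) for small $\kappa$ and $\delta_0$.

**Step 5: proof of (a).** Fix $\varphi$, write $\eta=(\eta_t,\eta_m,z)$, and set
$$\Upsilon=\Gamma-\Gamma(\hat t),\qquad J(\eta)=\langle\hat M/\delta,\Gamma\rangle+N_{\rm s}.$$
The derivatives of $J$ up to order three are uniformly bounded. At $\eta=0$, its gradient in $(\eta_t,\eta_m)$ vanishes by (21). Its Hessian in $\eta_m$ is at least $I$ by (9), and its derivative in $z$ is controlled by (c). For small $r$, Taylor's formula and Young's inequality give
$$\min\big\{J(\eta)-J(0),\ dJ(\eta)[\eta]\big\}+\|z\|\ge c\big(|z|+|\eta_m|^2\big)-C|\eta_t|^2.\tag{25}$$
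Step 1 and the relation $\Gamma=\Gamma(t)+O(|z|)$ give
$$|\eta_t|\le C(|\Upsilon|+|z|).\tag{26}$$

By the local strong convexity of $\psi$,
$$(F-\hat F)/n\ge c|\Upsilon|^2+\delta\big(J(\eta)-J(0)+\|z\|\big).$$
By (26), $\delta|\eta_t|^2\le C\delta|\Upsilon|^2+Cr\delta|z|$. For small $r$ and $\delta_0$, the negative term in (25) is therefore absorbed, leaving
$$(F-\hat F)/n\ge c\big(|\Upsilon|^2+\delta|z|+\delta|\eta_m|^2\big)\ge c\delta|\eta|^2.$$

**Step 6: proof of (b).** By (a) and scale invariance, points with $\eta=0$ are local minimizers of $F$, hence critical.

Conversely, consider a critical point with $|\eta|\le r$, so that $|\nabla\ell|\le C\lambda_P$. Triples parametrize all positive definite covariances of $(\zeta,o)$. In the coordinates $(h,g,v,e,o)$, the map $\Gamma$ extracts two disjoint diagonal blocks of this covariance. Thus $d\Gamma$ is surjective, uniformly near the nominal circle. It follows that $|\nabla\psi(\Gamma)|\le C\delta$, and then that $|\Upsilon|\le C\delta$.

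Along the coordinate ray through $\eta$, the function $F$ is differentiable at $\eta$, so its derivative vanishes:
$$0=\langle\nabla\psi(\Gamma)-\hat M,d\Gamma[\eta]\rangle+\delta\big(dJ(\eta)[\eta]+\|z\|\big).$$
Since $\Gamma$ does not depend on $\eta_m$ when $z=0$, we have $d\Gamma[\eta]=\Upsilon+O\big(r(|\eta_t|+|z|)\big)$. By (26) and the bound $|\Upsilon|\le C\delta$, the first term is at least $c|\Upsilon|^2-Cr\delta|z|$. Applying (25) and absorbing terms as in Step 5 gives $0\ge c\delta|\eta|^2$. Hence $\eta=0$. ∎
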